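# Entropy and mutual information in deep networks with all weights trained by SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the large-width entropies and mutual informations of a deep non-linear network whose weights are trained without constraint. The work has three parts. (i) We prove a replica-type formula for weight matrices that may depend on each other arbitrarily, provided their joint law is invariant under a rotation of each layer. (ii) We show that after any fixed number of steps of stochastic gradient descent (SGD) on fresh minibatches, the entropies are given by this formula, evaluated on an explicit linear Gaussian twin of the network. The batch size may be proportional to the width, so that gradient noise contributes at leading order. (iii) We exhibit two tasks with the same learning curve, one of which compresses while the other does the opposite.

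---

The information bottleneck picture of deep learning [2] makes claims about how SGD changes the information carried by hidden layers. These claims have been contested [3], and they are hard to test, because estimating an entropy from samples is exponentially costly in the dimension [4].

Gabrié et al. [1] proposed to compute the entropy from the weights instead. They conjectured a replica formula for independent orthogonally invariant weight matrices, and proved it for two Gaussian layers. Since training destroys independence, they froze all singular vectors and learned only $O(n)$ singular values per layer. They then assumed that the formula survives this restricted training.

Here we treat ordinary SGD on all $\Theta(n^2)$ weights. Section 1 states the results, Section 2 discusses their scope, and Section 3 gives an application. The proofs are in the Supplementary Material.

## 1 Multi-layer model and main results

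**A stochastic network and its training—** The layers $0,\dots,L$ have widths $n_\ell$, with $n_\ell/n\to\alpha_\ell\in(0,\infty)$. Given independent standard Gaussian vectors $\zeta_\ell$ and $\Delta>0$, let
$$z_0=\zeta_0,\qquad z_\ell=\sum_{j<\ell}W_{\ell j}t_j+\sqrt\Delta\,\zeta_\ell,\qquad t_\ell=\varphi_\ell(z_\ell),\tag{1}$$
where $\varphi_\ell$ acts componentwise. Write $t=(t_0,\dots,t_L)$. The parameters $\theta=(W,A)$ are block matrices, and the loss is $\frac12\mathbb E|At|^2$. Backpropagation computes
$$b=A^\top At+W^\top\delta,\qquad \delta_\ell=\varphi_\ell'(z_\ell)\odot b_\ell\quad(\ell\ge1),\qquad\delta_0=0 .$$
A step of SGD draws $N$ fresh samples and applies
$$W\leftarrow W-\frac\gamma N\sum_{\rm batch}\delta t^\top,\qquad A\leftarrow A-\frac\gamma N\sum_{\rm batch}Att^\top\tag{2}$$
to a fixed set of trainable blocks, keeping $W$ strictly block lower triangular. The learning rate $\gamma$ is constant, and $\theta_k$ is the $k$-th iterate.

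We probe the network through $Y=Jt+\zeta$, with $J$ a block matrix and $\zeta$ fresh standard Gaussian noise. For fixed weights define
$$h_j(W,J)=\frac1n\big[H(Y\mid t_0,\dots,t_{j-1})-H(\zeta)\big].$$
If $J$ is a multiple of the projection on layer $\ell$, then $h_0$ gives the entropy of a noisy copy of that layer, and $h_0-h_j$ is its normalized mutual information with the first $j$ layers.

A *word* in some block matrices is a product of their blocks, transposed blocks and layer projections. A *polynomial* is a fixed linear combination of words. A random family of block matrices is called:

- *invariant* if its law is unchanged under simultaneous conjugation by $\mathbb O=\prod_\ell SO(n_\ell)$;
- *tame* if its operator norms are bounded with probability tending to one, and $n^{-1}\mathrm{Tr}$ of every word converges in probability to a constant.

**The Gaussian twin—** The twin keeps the linear equations for $z$ and $b$, and replaces the componentwise operations by
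$$t_0=\sigma_0\xi_0,\qquad t_\ell=\kappa_\ell z_\ell+\sigma_\ell\xi_\ell,\qquad \delta_\ell=\kappa_\ell b_\ell+c_\ell z_\ell+c'_\ell t_\ell+c''_\ell\xi'_\ell .\tag{3}$$
Throughout, letters $\xi$ denote independent standard Gaussians. The coefficients are defined recursively within the twin.

For the forward pass, put $\sigma_0^2=\mathbb E\varphi_0(\xi)^2$, $\rho_\ell=\mathbb E|z_\ell|^2/n_\ell$ and $Z\sim\mathcal N(0,\rho_\ell)$. Then
$$\kappa_\ell=\mathbb E\varphi_\ell'(Z),\qquad\sigma_\ell^2=\mathbb E(\varphi_\ell(Z)-\kappa_\ell Z)^2 .$$

For the backward pass, let $B$ be the linear combination of $Z$, $\varphi_\ell(Z)$ and an independent Gaussian for which $(Z,\varphi_\ell(Z),B)$ has the per-coordinate second moments of $(z_\ell,t_\ell,b_\ell)$. Then $c_\ell Z+c'_\ell\varphi_\ell(Z)$ is the $L^2$ projection of $(\varphi_\ell'(Z)-\kappa_\ell)B$ on the span of $Z$ and $\varphi_\ell(Z)$, and $c''_\ell$ is the norm of the remainder.

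Running (2) from $\theta_0$ with samples from the twin defines $\hat\theta_k=(\hat W_k,\hat A_k)$.

**Replica formula—** Fix $j$ and a tame pair $(W,J)$. We attach to the layers $\ell\ge j$ a block $g_\ell$ of twin variables and a low-dimensional variable $x_\ell$:

- for the input, $g_0=\xi_0$ and $x_0=\varphi_0(\xi)/\sigma_0$;
- for a non-linear layer, $g_\ell=(z_\ell/\sqrt{\rho_\ell},\ \xi_\ell)\in\mathbb R^{n_\ell\times2}$ and $x_\ell=\big(Z/\sqrt{\rho_\ell},\ (\varphi_\ell(Z)-\kappa_\ell Z)/\sigma_\ell\big)$;
- for a linear hidden layer, nothing.

Let $\Lambda_\ell,\Gamma_\ell$ be positive semidefinite matrices of size one or two, acting on each row of $g_\ell$. With the covariance computed in the twin, set
$$\Phi(\Lambda,\Gamma)=\lim_n\frac1{2n}\log\det\mathrm{Cov}\big(Y,\ \Gamma^{1/2}g+\xi\ \big|\ t_{<j}\big)+\sum_\ell\alpha_\ell\Big[I\big(x_\ell;\Lambda_\ell^{1/2}x_\ell+\xi\big)-\tfrac12\log\det(I+\Lambda_\ell+\Gamma_\ell)\Big].\tag{4}$$
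The limit exists by tameness and polynomial approximation of the logarithm. We write $\min\operatorname{extr}\Phi$ for the least value of $\Phi$ at a point where its gradient vanishes.

**Rigorous statements—** We use three hypotheses.

- (H1) Each $\varphi_\ell$ is odd, non-zero and $\mathcal C^3$, with bounded derivatives of orders one to three.
- (H2) The initialization $\theta_0$ is invariant and tame.
- (H3) $N/n\to\beta\in(0,\infty]$.

**Theorem 1 (Trained networks).** *Assume (H1)–(H3). Fix $k$, $j$ and a polynomial $J$. Then $\hat\theta_k$ is invariant and tame, and*
$$h_j\big(W_k,J(\theta_k)\big)\longrightarrow\min\operatorname{extr}\Phi\quad\text{in probability},$$
*where $\Phi$ is the potential of $(\hat W_k,J(\hat\theta_k))$. The loss at $\theta_k$, divided by $n$, has the same limit as that of the twin at $\hat\theta_k$.*

The first step of the proof is the following static result.

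**Theorem 2 (Dependent layers).** *Assume (H1). If $(W,J)$ is invariant and tame, then $h_j(W,J)\to\min\operatorname{extr}\Phi$ in probability.*

Neither theorem requires large noise or a unique stationary point.

## 2 Models of deep learning covered by the theorem

Hypothesis (H2) holds for the usual i.i.d. Gaussian initialization. In the generative–recognition setting of [1], the first layers are frozen and turn a code $t_0$ into data. The later layers are trained, with $At=A_{0L}t_L-t_0$. The teacher–student setting uses two branches, one of them frozen.

The target has dimension of order $n$, so each step changes the weights at leading order and with extensive rank. For instance, when $L=2$ the twin's mean gradient in $W_{21}$ contains $-\kappa_1\kappa_2\sigma_0^2A_{02}^\top W_{10}^\top$. A single step therefore correlates consecutive layers. When $\beta<\infty$ the minibatch noise is of the same order. It is built from non-Gaussian activations, so $\theta_k$ need not be invariant.

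**Other related works—** For independent Gaussian weights, the replica formula was proved for one layer in [6], for two in [1], and for any depth by Chen and Xia [5]. For one rotationally invariant linear layer it was proved for special ensembles [7] and at high temperature [8]; see [9] for the related spin glass. These results do not concern trained weights. The potential (4) has the form of the expectation-consistent free energy of Opper and Winther [10]. A non-rigorous replica computation with several Haar rotations appears in [11].

Replacing an activation by a linear map plus noise is the Gaussian equivalence principle [13, 14]. Schröder et al. [15] state it as a conjecture for the covariances of deep networks with correlated layers. That principle concerns second moments. The twin's own entropy is $\Phi(0,0)$, which in general differs from the entropy of the network.

We borrow several techniques:

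- overlap concentration through Gaussian side information [6];
- contact-point arguments from the Hamilton–Jacobi method [5, 12];
- conditioning of Haar matrices [17];
- expansion of Jacobians into reduced words, as in free probability [16];
- Stein kernels [18] and Lindeberg replacement [14].

The main new ingredients are the quadratic inequality of Lemma 3, which selects the correct stationary point, and the universality of the entropy in Lemma 8.

## 3 Compression is not determined by the learning curve

The twin depends on the input law only through its variance, while (4) depends on all of it. The following example shows that this can reverse the direction in which the information moves.

Take $L=1$, $n_0=n_1=n$, $\varphi_1(z)=z$, $\sigma_0=1$, $\Delta=\frac12$ and $Y=\sqrt2\,t_1+\zeta$. Freeze $At=U^\top t_1-t_0$, with $U$ Haar. Start from $W=\sqrt8\,U\Pi$, where $\Pi$ is a uniform projection of rank $n/4$. With $\beta=\infty$ and $\gamma=1$, one step gives $\hat W_1=U$, for every $\varphi_0$.

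Put $i(\lambda)=I(x_0;\sqrt\lambda x_0+\xi)$. After the step, $I(t_0;Y)/n\to i(1)$. Before the step, the limit is
$$\min\operatorname{extr}\Big[i(\Lambda)+\tfrac38\log(1+\Gamma)+\tfrac18\log(9+\Gamma)-\tfrac12\log(1+\Lambda+\Gamma)\Big].$$
For a Gaussian input this equals $\frac18\log9<\frac12\log2$, so the information increases.

For any input, stationarity forces $\Lambda=2(1+\Gamma)/(7+\Gamma)$. The three logarithms then have a positive sum, because a geometric mean exceeds the corresponding harmonic mean. Let $c_0>0$ be the minimum of this sum over $\Gamma\in[0,5]$. Choose $\varphi_0$ vanishing on an interval so large that $i(1)<c_0$. Every stationary point has $\Lambda>1$ or $\Gamma\le5$, so its value exceeds $i(1)$. The information now decreases, with the same learning curve.

## 4 Conclusion and perspectives

Theorem 1 reduces the information plane of an SGD-trained deep network to a random-matrix recursion and a finite-dimensional extremization. It is limited to a number of steps that stays fixed as $n\to\infty$, fresh minibatches, a quadratic loss, and smooth odd activations such as tanh. Reusing a finite training set is the most important case left open. ReLU activations would also require control of the mean of each layer.

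---

# Supplementary Material

## A Notation and standard tools

We write $\operatorname{tr}=n^{-1}\mathrm{Tr}$, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $\tau(A)=\int_{\mathbb O}OAO^\top dO$. A matrix is *bounded* if its operator norm is bounded in $n$. The symbol $\lesssim$ hides constants independent of $n$.

**(T1) Concentration [19].** For $f$ a function of a standard Gaussian vector, $\|f-\mathbb Ef\|_p\lesssim\sqrt p\,\|\nabla f\|_p$. A function on $SO(n)$ that is 1-Lipschitz in Frobenius norm has sub-Gaussian fluctuations of order $n^{-1/2}$. Functions that are Lipschitz only on a set of high probability are first extended from that set.

**(T2) Gaussian covariances [18].** Let $\omega,\tilde\omega$ be independent standard Gaussians and $\omega_r=r\omega+\sqrt{1-r^2}\tilde\omega$. Then
$$\mathrm{Cov}(f,g)=\int_0^1\mathbb E\,\nabla f(\omega)\cdot\nabla g(\omega_r)\,dr.$$
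A centered vector $s(\omega)$ has Stein kernel $T=\int_0^1\nabla s(\omega)\,\mathbb E_{\tilde\omega}\nabla s(\omega_r)^\top dr$. If $s'\sim\mathcal N(0,K)$ is independent of $s$, then
$$\mathbb EG(s)-\mathbb EG(s')=\tfrac12\int_0^1\mathbb E\,\mathrm{Tr}\big[G''(\sqrt\lambda s+\sqrt{1-\lambda}s')(T-K)\big]d\lambda .$$

**(T3) Continuity of entropy [20].** In dimension $O(n)$,
$$|H(U+\zeta)-H(U'+\zeta)|\lesssim(\sqrt n+\|U\|_2+\|U'\|_2)\|U-U'\|_2.$$

**(T4) Gaussian channels [21].** The map $S\mapsto I(g;S^{1/2}g+\xi)$ is concave. If $\mathrm{Cov}$ is the posterior covariance, its first two derivatives in direction $B$ are $\frac12\mathbb E\,\mathrm{Tr}(B\,\mathrm{Cov})$ and $-\frac12\mathbb E\,\mathrm{Tr}(B\,\mathrm{Cov})^2$.

For bounded weights, $t$ is an odd Lipschitz function of the noise, so $\mathbb Ett^\top$ is bounded. Two networks driven by the same noise therefore satisfy $\mathbb E|t-t'|^2\lesssim\|W-W'\|_F^2$. Conditioning on $t_{<j}$ or on $\zeta_{<j}$ gives the same entropy, so (T3) yields
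$$|h_j(W,J)-h_j(W',J')|\lesssim n^{-1/2}\big(\|W-W'\|_F+\|J-J'\|_F\big).\tag{5}$$
The constant grows polynomially with the norm bound.

## B Proof of the formula for dependent layers

### B.1 Rotations as observations: problem statement

Let $g\in\bigoplus_\ell\mathbb R^{n_\ell\times d_\ell}$, where $d_\ell$ is the dimension of $x_\ell$. The group $\mathbb O$ acts on the left. Then $\tau$ projects onto $\mathcal B=\bigoplus_\ell\mathbb R^{d_\ell\times d_\ell}$, which acts on rows. Let $\mathcal B_+$ be its positive semidefinite cone, and put
$$I_x(\Lambda)=\sum_\ell\alpha_\ell I(x_\ell;\Lambda_\ell^{1/2}x_\ell+\xi).$$
The error covariance $\operatorname{mmse}(\Lambda)=2\nabla I_x(\Lambda)\in\mathcal B$ is continuous and positive definite.

Let $X_\ell$ have i.i.d. rows distributed as $x_\ell$. Let $Q(\cdot)$ denote the blockwise Gram–Schmidt frame, completed at random in the degenerate case. Consider the following channel:

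> Given $g$, draw $X$ independently and output $O\in\mathbb O$, uniform subject to $OQ(g)=Q(X)$.

If $g$ is standard Gaussian, then $O$ is Haar and $\tilde X=Og$ is independent of $O$. Also $\mathbb E|\tilde X-X|^2=o(n)$, because $\mathbb Ex_\ell x_\ell^\top=I$. Hence, if $g\sim\mathcal N(m,P^{-1})$, the output has density
$$\mathcal Z(O)=\mathbb E_{\tilde X}\,\frac{d\mathcal N(m,P^{-1})}{d\mathcal N(0,I)}(O^\top\tilde X).$$
Let $F(m,P)=n^{-1}\int\mathcal Z\log\mathcal Z\,dO$, and let $\langle\cdot\rangle$ denote the posterior average. We always assume that $P$ and $P^{-1}$ are bounded. Limits are taken along an arbitrary free ultrafilter.

**Proposition 1.** *If $\tau(P^{-1}+mm^\top)\to I$, then $\frac12\operatorname{tr}\log P-F(m,P)$ tends to the minimum of*
$$I_x(\Lambda)+\tfrac12\operatorname{tr}\log(P+\Gamma)-\tfrac12\operatorname{tr}\log(I+\Lambda+\Gamma)\tag{6}$$
*over the solutions $\Lambda,\Gamma\in\mathcal B_+$ of*
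$$\operatorname{mmse}(\Lambda)=(I+\Lambda+\Gamma)^{-1}=\tau\big((P+\Gamma)^{-1}\big).\tag{7}$$
*In (6) and (7), $\operatorname{tr}$ and $\tau$ stand for their limits.*

**Lemma 1.**

*(a) Uniformly in $O$, the quantities $\langle|g|^2\rangle$ and $|\log\mathcal Z|$ are $O(n+|m|^2)$. So are the local Lipschitz constants of $\log\mathcal Z$ in $O$ (operator norm) and in $m/\sqrt n$.*

*(b) If $(m,P)$ and $(m',P')$ satisfy the hypothesis of Proposition 1 and $\|P-P'\|_F^2=o(n)$, then $F-F'\to0$.*

*(c) If $m\sim\mathcal N(0,K-P^{-1})$, with $K$ bounded and $\tau K\to I$, then $n^{-1}\log\mathcal Z$ concentrates in $L^1$.*

*Proof.* (a) The density ratio lies between $e^{-O(n+|m|^2+|g|^2)}$ and $e^{O(n+|m|^2)+(1/2-c)|g|^2}$, and $|\tilde X|^2$ is chi-squared. Jensen's inequality bounds $\mathcal Z$ below. The upper estimate gives $\mathcal Z\langle e^{c|g|^2/2}\rangle\le e^{O(n+|m|^2)}$. This proves the first two bounds, and differentiating $\log\mathcal Z$ gives the others.

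(b) The Gram matrices of $m$ and $m'$ agree up to $o(n)$. So there is $U\in\mathbb O$ with $U-I$ of bounded rank and $|Um-m'|=o(\sqrt n)$. Replacing $(m,P)$ by $(Um,UPU^\top)$ preserves $F$ and moves $P$ by $O(1)$ in Frobenius norm. We can then couple the inputs so that $|g-g'|=o(\sqrt n)$, and the outputs so that $\|O-O'\|\to0$. By Gibbs' inequality and (a),
$$nF'\ge\mathbb E\log\mathcal Z(O')=nF-o(n).$$
The reverse inequality is symmetric.

(c) Given $(X,g,m)$, the matrix $O$ is uniform on a coset of $\prod SO(n_\ell-d_\ell)$, so (T1) applies. The conditional mean is Lipschitz in $(Q(X),Q(g),m/\sqrt n)$. On a set of probability tending to one it is therefore $O(n^{-1/2})$-Lipschitz in the underlying Gaussians, and (T1) applies again. ∎

### B.2 The limiting information

Draw $m$ as in Lemma 1(c). Then $g\sim\mathcal N(0,K)$, and knowing $m$ amounts to observing $(P-K^{-1})^{1/2}g+\xi$. Since $I(O;m)=I(g;m)-I(g;m\mid O)$,
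$$I_n(P):=\tfrac12\operatorname{tr}\log P-\mathbb EF(m,P)=\text{const}(K)+n^{-1}I(g;m\mid O).$$
By (T4), $I_n$ is concave with gradient $C_n/2$, where $C_n(P)=\mathbb E\,\mathrm{Cov}(g\mid O,m)$. Comparison with linear estimators gives
$$C_n(P)\preceq P^{-1},\qquad C_n(P+B)\preceq(C_n(P)^{-1}+B)^{-1}\quad(B\succeq0).\tag{8}$$

Let $\mathcal A$ be the tracial ultraproduct of the matrix algebras: bounded sequences, modulo those with $\operatorname{tr}A^\top A\to0$. It is a von Neumann algebra. In particular it contains spectral projections, and its order intervals are weakly compact. Let $\mathcal D$ be the convex, norm-open set of positive invertible $P\in\mathcal A$ with $\tau(P^{-1})\prec I$.

By Lemma 1(b), $\mathcal I(P)=\lim[\frac12\operatorname{tr}\log P-F]$ is well defined whenever $\tau(P^{-1})\preceq I$. Choosing $K=P^{-1}+I-\tau(P^{-1})$ gives $\mathcal I=\lim I_n$ on $\{P'\succeq K^{-1}\}$. This set is a neighborhood of $P$ when $P\in\mathcal D$. Thus $\mathcal I$ is concave on $\mathcal D$. Define
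$$\mathcal S(P)=\{C=C^\top:\ \mathcal I(P')\le\mathcal I(P)+\tfrac12\langle C,P'-P\rangle\ \text{ for all }P'\in\mathcal D\}.$$
This set contains $\lim C_n(P)$, is convex and weakly compact, and lies between $0$ and $P^{-1}$. The one-sided derivative of $\mathcal I$ in direction $B$ is $\frac12\min_{C\in\mathcal S(P)}\langle C,B\rangle$.

Call $P$ *regular* if $\mathcal S(P)$ is a single point. For this it suffices that $\mathcal I$ be differentiable at $P$ along one positive invertible direction $B$. Indeed, for $0\preceq B'\preceq B$ and $C\in\mathcal S(P)$, monotonicity of $C_n$ gives
$$\langle C,B'\rangle\ge\tfrac2r[\mathcal I(P+rB')-\mathcal I(P)]\ge\langle\lim C_n(P+rB),B'\rangle.$$
With the symmetric bound, this shows $\lim C_n(P+rB)\preceq C\preceq\lim C_n(P-rB)$. Differentiability makes the two ends merge as $r\downarrow0$.

If $P\in\mathcal B$, the choice $K=I$ and (T3) give $\mathcal I(P)=I_x(P-I)$. So every $P\in\mathcal B\cap\mathcal D$ is regular, with $\tau C=\operatorname{mmse}(P-I)$.

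### B.3 Overlap concentration and the posterior covariance

**Lemma 2.** *At a regular point, $\mathcal S(P)=\{(P+\Gamma_P)^{-1}\}$ for some $\Gamma_P\in\mathcal B_+$. The map $P\mapsto\Gamma_P$ is increasing. For every $P'\succeq P$,*
$$\mathcal I(P')-\tfrac12\operatorname{tr}\log(P'+\Gamma_P)\le\mathcal I(P)-\tfrac12\operatorname{tr}\log(P+\Gamma_P).\tag{9}$$

*Proof.* Let $\mathcal S(P)=\{C\}$ and $u=g-\langle g\rangle$. By (T4), we may add to $P_n$ a multiple of $I$ smaller than $n^{-1/2}$ so that $\mathbb E\|\mathrm{Cov}\|_F^2=O(n^{3/2})$. Then $u^\top Bm$ and $u^\top B\langle g\rangle$ are $o(n)$ in $L^2$, for every bounded deterministic $B$.

*Concentration of $u^\top Bg/n$.* By the last remark we may assume $0\preceq B\preceq I$. Fix a small $a_0>0$. Realize the precision $P+(a^2-a_0^2)B$ by adding the observation $aB^{1/2}g+\xi$ to the model with precision $P-a_0^2B$. For a posterior sample $g'$, put $w=B^{1/2}(g-g')$. Define
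$$f_n(a)=n^{-1}\log\langle e^{-|aw+\xi|^2/2}\rangle_{P-a_0^2B}.$$
By Bayes' rule, $nf_n$ is a difference of two terms $\log\mathcal Z$, plus a Gaussian log-density and a constant. So $f_n$ concentrates by Lemma 1(c). Its mean is a constant minus $I_n(P+(a^2-a_0^2)B)$, whose limit is differentiable at $a_0$.

Moreover $f_n''\ge-\langle|w|^2\rangle/n$, which is controlled uniformly in $a$ by Lemma 1(a). The usual difference-quotient argument for convex functions then shows that $f_n'(a_0)$ concentrates. Now
$$f_n'(a)=-\frac a{2n}\langle|w|^2\rangle-\frac{\langle|aw+\xi|^2\rangle-|\xi|^2}{2an}.$$
The pair $(g',aw+\xi)$ has the law of $(g,\xi)$, so the last term vanishes and $\langle|w|^2\rangle/n$ concentrates. Both $g^\top Bg/n$ and $g'^\top Bg'/n$ concentrate, hence so does $u^\top Bg/n$. All moments are bounded, so this holds in every $L^p$.

*Integration by parts.* Let $\Omega$ be an antisymmetric matrix acting on layer $\ell$. The derivative of $\mathcal Z\cdot\mathrm{Cov}$ along the corresponding rotation of $O$ has zero Haar integral. With $y=P(g-m)$, this reads
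$$\Omega C_n-C_n\Omega=\mathbb E[(y\cdot\Omega g)\,uu^\top].$$
Let $\iota_a$ embed column $a$ of block $\ell$, write $u_a=\iota_a^\top u$, and let $B$ be a bounded map into $\mathbb R^{n_\ell}$. Take $\Omega=e_ie_j^\top-e_je_i^\top$, apply the functional $uu^\top\mapsto(Bu)_i(u_a)_j$, and sum over $i,j$:
$$\sum_b\mathrm{Tr}(B\iota_b)\,\mathbb E[u_a\cdot u_b]-n_\ell\,\mathbb E[Bu\cdot u_a]+O(n)=\sum_b\mathbb E\big[(Bu\cdot y_b)(u_a\cdot g_b)-(Bu\cdot g_b)(u_a\cdot y_b)\big].$$
The inner products concentrate, and $B,\ell,a$ are arbitrary. With $V=\tau C$ we obtain
$$V-C=CPV-C\,\tau(PC).$$
Monotonicity gives $V\succeq\operatorname{mmse}(\|P\|I)\succ0$. So $C(P+\Gamma_P)=I$, where $\Gamma_P=(I-\tau(PC))V^{-1}\in\mathcal B$. Then $\Gamma_P=C^{-1}-P$ is symmetric, and it is positive semidefinite by (8). The second bound in (8) gives monotonicity of $\Gamma_P$, and integrating it along $[P,P']$ gives (9). ∎

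### B.4 Coexisting phases

Writing $A^O=OAO^\top$, define
$$q(C)=\operatorname{tr}\big[\tau(C)\tau(PCP)-\tau(CP)^2\big]=\lim\tfrac12\int\operatorname{tr}\big[C(P-P^O)C^O(P-P^O)\big]dO,$$
$$\Theta(P,C)=q(C)+\langle C,P-\tau P\rangle .$$
The second expression for $q$ shows that $q(C)\ge0$ when $C$ is positive or negative semidefinite. It also shows that $\Theta$ is unchanged when a symmetric element of $\mathcal B$ is added to $P$. Direct substitution gives $\Theta(P,P^{-1})=0$. Hence $\Theta(P,(P+\Gamma)^{-1})=0$ for all $\Gamma\in\mathcal B_+$.

**Lemma 3.** *For all $P\in\mathcal D$ and $C\in\mathcal S(P)$, we have $\Theta(P,C)\le0$.*

*Proof.* Let $\mathcal V$ be the finite-dimensional span of the elements $b+b^\top$, $Pb+b^\top P$ and $P(b+b^\top)P$, for $b\in\mathcal B$. Then $\Theta(P,C)$ is a polynomial in the restriction of $\langle C,\cdot\rangle$ to $\mathcal V$. Since $I\in\mathcal V$, this space has a basis of positive elements $E_i$, and $P+a$ is regular for almost every small $a\in\mathcal V$.

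Let the $U_i$ be independent and uniform on $[0,\epsilon]$. Let $C(U)$ be the element of $\mathcal S(P+a+\sum U_iE_i)$. By Lemma 2, $\Theta(P,C(U))=O(|a|+\epsilon)$.

The martingale $C_i=\mathbb E[C(U)\mid U_1,\dots,U_i]$ is decreasing in $U_i$. If $C_i'$ is obtained by resampling $U_i$, then $C_i-C_i'$ is semidefinite. Therefore
$$\mathbb Eq(C(U))-q(\mathbb EC(U))=\tfrac12\sum_i\mathbb Eq(C_i-C_i')\ge0,$$
and so $\Theta(P,\mathbb EC(U))\le O(|a|+\epsilon)$.

Given $C\in\mathcal S(P)$, maximize $\mathbb E\mathcal I(P+a+\sum U_iE_i)-\frac12\langle C,a\rangle-|a|^2$ over a small ball. The maximizer tends to $0$ with $\epsilon$. At the maximizer, $\mathbb EC(U)$ and $C$ agree on $\mathcal V$ up to $O(|a|)$. Let $\epsilon\to0$. ∎

Let $R=P+\Gamma$, $V'=\tau(R^{-1})$ and $C=(1+\epsilon)R^{-1}-\Xi$. Expanding the quadratic form gives an identity that we use twice:
$$\Theta(P,C)=q(\Xi)+\langle\Xi,R-RV'R\rangle+\epsilon\big[\langle C,\tau R\rangle+2\langle\Xi,R\rangle-(1+\epsilon)\operatorname{tr}I-\langle\Xi,RV'R\rangle\big].\tag{10}$$

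### B.5 Upper and lower matching bounds

For $P\in\mathcal D$ and $\Gamma\in\mathcal B_+$, write $(P+\Gamma)^{-1}=V+D$, with $V\in\mathcal B$ and $\tau D=0$. Define
$$P_s=(V+sD)^{-1}-\Gamma\quad(0\le s\le1),\qquad\psi(P')=\mathcal I(P')-\tfrac12\operatorname{tr}\log(P'+\Gamma).$$
The path joins $P_0\in\mathcal B$ to $P_1=P$. It stays in $\mathcal D$ for the following reason. The map
$$C\mapsto(C^{-1}-\Gamma)^{-1}=C+C\Gamma^{1/2}(I-\Gamma^{1/2}C\Gamma^{1/2})^{-1}\Gamma^{1/2}C$$
is operator convex and commutes with conjugation by $\mathbb O$, and $V+sD$ is an average of conjugates of $V+D$.

**Lemma 4.** $\psi(P)\le\sup_{P'\succeq P_0}\psi(P')$.

*Proof.* Fix $\epsilon\in(0,1)$ and put $\psi_\epsilon=\psi-\frac\epsilon2\operatorname{tr}\log(\cdot+\Gamma)$. With $s=e^{-r}$ and $\lambda$ large, let
$$M(r)=\max_{0\preceq y\preceq\lambda I}\psi_\epsilon(P_s+y).$$
The maximum is attained, since we can take maximizers at each $n$. Let $P'=P_s+y$ be a maximizer and $R=P'+\Gamma$. For $C\in\mathcal S(P')$, write $\Xi=(1+\epsilon)R^{-1}-C$.

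*The upper constraint is inactive.* Let $e$ be the spectral projection of $y$ on $(\lambda/2,\lambda]$. The direction $-e$ is feasible, so some $C$ has $\langle\Xi,e\rangle\le0$. Since $P'^{-1}y$ and $R^{-1}y$ are bounded independently of $\lambda$, both $\|P'^{-1}e\|$ and $\|R^{-1}e\|$ are $O(1/\lambda)$. Using $C\preceq P'^{-1}$,
$$\langle\Xi,e\rangle\ge\epsilon\langle R^{-1},e\rangle-\operatorname{tr}(eP'^{-1}\Gamma R^{-1}e)\ge\Big(\frac\epsilon{\lambda+O(1)}-O(\lambda^{-2})\Big)\operatorname{tr}e .$$
So $e=0$ once $\lambda$ is large.

*The derivative of $M$.* With $R_s=P_s+\Gamma$, we have $\dot P:=dP_s/dr=R_s-R_sVR_s$. Each direction $B=\dot P+B_+-by$, with $B_+\succeq0$ and $b\ge0$, is feasible to first order as $r$ increases. By the minimax theorem, the lower right derivative of $M$ is at least
$$\tfrac12\sup_B\min_C\langle-\Xi,B\rangle=\tfrac12\min_C\sup_B\langle-\Xi,B\rangle.$$
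The last supremum is infinite unless $\Xi\succeq0$ and $\Xi y=0$. In that case it equals $-\langle\Xi,\dot P\rangle$, and $\Xi R=\Xi R_s$. Also $V'=\tau(R^{-1})\preceq V$. Lemma 3 and (10), applied at $P'$, give
$$\langle\Xi,\dot P\rangle\le\langle\Xi,R-RV'R\rangle\le\epsilon\big[2\operatorname{tr}I+\langle\Xi,R_sV'R_s\rangle\big]\lesssim\epsilon.$$
The constant does not depend on $\lambda$, because $\Xi\preceq2R_s^{-1}$.

Since $M$ is Lipschitz, $M(0)\le M(r)+O(\epsilon r)$. Letting $\epsilon\to0$ gives $\psi(P)\le\sup_{P'\succeq P_s}\psi(P')$. Finally let $s\to0$, using that $\psi$ is Lipschitz in operator norm where $P'\succeq cI$. ∎

**Upper bound in Proposition 1.** Let $(\Lambda,\Gamma)$ solve (7). Apply Lemma 4 to $P+rI\in\mathcal D$, with this $\Gamma$. As $r\downarrow0$, the endpoint $P_0$ tends to $I+\Lambda$, and
$$\Gamma_{P_0}=\operatorname{mmse}(P_0-I)^{-1}-P_0\to\Gamma.$$
By (9), the supremum in Lemma 4 is at most $\psi(P_0)+O(\|\Gamma_{P_0}-\Gamma\|)$. Hence $\psi(P)\le\psi(I+\Lambda)$, which says that $\mathcal I(P)$ is at most (6).

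**Lemma 5.** *Let $P\in\mathcal D$ be regular, and suppose that $|\Gamma_{P+rI}-\Gamma_P|=O(|r|)$ along regular points. Take $\Gamma=\Gamma_P$. Then $\Gamma_{P_0}=\Gamma$ and $\psi(P_0)=\psi(P)$.*

*Proof.* For small symmetric $y\in\mathcal B$, put
$$P(s,y)=(V+sD+y)^{-1}-\Gamma,\qquad f(s,y)=\psi(P(s,y)).$$
The function $f$ is Lipschitz, and $P(s,y)$ is decreasing in $y$. The point $P(s,y)$ is regular whenever $f(s,\cdot)$ is differentiable at $y$ along $I$.

*Derivatives.* At a regular point let $\eta=\Gamma_{P(s,y)}-\Gamma$, which is bounded by monotonicity. Put $R=P(s,y)+\Gamma$, $\hat C=(R+\eta)^{-1}$ and $\hat V=\tau\hat C$, and define
$$G=R(R^{-1}-\hat C)R=\eta-\eta\hat C\eta .$$
Then
$$2\nabla_yf=\tau G=\eta\hat V(\hat V^{-1}-\eta),\qquad2\partial_sf=\langle G,D\rangle=-\langle\eta\hat C\eta,D\rangle.$$
Since $P(s,y)\succeq cI$, we have $\hat V^{-1}-\eta\succeq cI$. Therefore
$$|\nabla_yf|\asymp|\eta|,\qquad|\partial_sf|\le c_1|\nabla_yf|^2 .\tag{11}$$
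If $\eta$ is semidefinite, so is $\Xi=R^{-1}-\hat C$. Then (10) with $\epsilon=0$ gives
$$2s\,\partial_sf=-q(\Xi)\le0 .\tag{12}$$

Let $f_0=f(1,0)$. Call $s$ *good* if $P(s,0)$ is regular, $\eta(s,0)=0$ and $f(s,0)=f_0$. Suppose that every point of $[s_0,1]$ is good, which holds for $s_0=1$.

*A uniform curvature bound.* By hypothesis, $f(1,hI)\ge f_0-O(h^2)$. For $s\in[s_0,1]$, monotonicity makes $\eta(s,hI)$ semidefinite. By (12), Fubini's theorem and continuity, the same bound holds at $s_0$, with the same constant.

For $h>0$ we have $\partial_hf(s_0,hI)=\frac12\operatorname{tr}G\le-c|\eta|$, and $|\eta|$ increases with $h$. Integrating over $[0,2h]$ gives $|\eta(s_0,hI)|\lesssim h$. Negative $h$ is symmetric. Monotonicity then gives $|\eta(s_0,y)|\lesssim|y|$. Hence
$$f(s_0,y)\ge f_0-a|y|^2\qquad(|y|\le\rho),$$
with $a,\rho>0$ independent of $s_0$.

*Propagation.* Let $\lambda=100c_1a^2$, $b_1(s)=2a+\lambda(s_0-s)$ and $b_2(s)=5a-\lambda(s_0-s)$. Set
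$$\mu_i(s)=\min_{|y|\le\rho}\big[f(s,y)+b_i(s)|y|^2\big].$$
On an interval below $s_0$, of length independent of $s_0$, we have $b_1\le3a$ and $b_2\ge4a$, and the minimizers are interior.

At a minimizer, concavity of $\mathcal I$ and minimality force differentiability along $I$. So the point is regular, and $\nabla_yf=-2b_iy$. For almost every $s$ we have $\mu_i'=\partial_sf+b_i'|y|^2$, and (11) gives $\mu_1'\le0\le\mu_2'$. Since $\mu_i(s_0)=f_0$, it follows that $\mu_2(s)\le f_0\le\mu_1(s)$.

A minimizer $y$ for $\mu_2$ therefore satisfies $f_0\ge f_0+a|y|^2$. So $y=0$ and $s$ is good. Finitely many repetitions reach $s=0$. ∎

**Lower bound in Proposition 1.** The monotone function $r\mapsto\Gamma_{P+rI}$ is differentiable almost everywhere. So Lemma 5 applies to $P+rI$ for almost every $r>0$. It gives a solution $(P_0-I,\Gamma)$ of (7) for $P+rI$, at which (6) equals $\mathcal I(P+rI)$. These solutions are bounded. A limit point as $r\downarrow0$ solves (7) for $P$ and has value $\mathcal I(P)$. This completes the proof of Proposition 1. ∎

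### B.6 Proof of Theorem 2

By conditioning we may take $(W,J)=O(\check W,\check J)O^\top$, with $O$ Haar and $(\check W,\check J)$ deterministic. By (5) and (T1), $h_j$ concentrates, so we compute its mean. We work with $\check z=O^\top z$ and $\check t=O^\top t$, and modify the layers $\ell\ge j$ in order.

At a non-linear layer, $\check z_\ell$ is independent of $O_\ell$. So $e_1=O_\ell\check z_\ell/|\check z_\ell|$ is uniform on the sphere. Let $\chi,\chi'$ be independent chi variables with $n_\ell$ and $n_\ell-1$ degrees of freedom. Then $\sqrt{\rho_\ell}\,\chi e_1$ has i.i.d. $\mathcal N(0,\rho_\ell)$ entries. Use these as the values of $Z$ to form $X_\ell$, and write $Q(X_\ell)=(e_1,e_2)$. With $\xi$ a scalar Gaussian, set
$$\xi_\ell=O_\ell^\top(\xi e_1+\chi'e_2),\qquad\check t_\ell=\kappa_\ell\check z_\ell+\sigma_\ell\xi_\ell .$$
Given the past and $X_\ell$, the vector $O_\ell^\top e_2$ is uniform on the unit sphere of $\check z_\ell^{\perp}$. So $\xi_\ell$ is a fresh standard Gaussian, and $O_\ell$ is uniform subject to $O_\ell Q(g_\ell)=Q(X_\ell)$. For the input, take $\xi_0=O_0^\top\tilde X_0$. Linear layers need no change.

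The modified vectors thus follow the twin exactly, and $O$ is the output of the channel of B.1. By the law of large numbers and induction on $\ell$, the modification moves all vectors by $o(\sqrt n)$ in $L^2$. By (T3) it changes the entropy by $o(n)$.

In the modified network, the law of $g$ given $(\check Y,\check t_{<j})$ is $\mathcal N(m,P^{-1})$. Both $P$ and $P^{-1}$ are bounded, because $\Delta>0$ and the probe is noisy. Also $\tau(P^{-1}+mm^\top)\to I$ in $L^1$, since it is a conditional expectation of $\tau(gg^\top)$. Subtracting $I(O;\check Y\mid\check t_{<j})$ from the Gaussian entropy gives
$$\mathbb Eh_j=\frac1{2n}\log\det\mathrm{Cov}(\check Y\mid\check t_{<j})-\mathbb EF(m,P)+o(1).$$
The first term of (4) is the limit of the first term above plus $\frac12\operatorname{tr}\log(P+\Gamma)-\frac12\operatorname{tr}\log P$. Hence (7) says exactly that $\nabla\Phi=0$. Proposition 1 now gives the theorem along every ultrafilter, and hence along the whole sequence. ∎

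## C Covariance of the forward and backward passes

In this section $\theta$ is deterministic and bounded, and $v=(t,\delta)$. Let $\Sigma(\theta)=\mathbb Evv^\top$, and let $\hat\Sigma(\theta)$ be the corresponding matrix in the twin.

**Lemma 6.** *For each $p$ and each unit vector $w$, the $L^p$ norms of $w\cdot v$ and $w\cdot b$ are bounded.*

*Proof.* Let $\Pi$ be a product of bounded deterministic matrices and matrices $\operatorname{diag}\varphi_\ell'(z_\ell)$. Summing over the ways to write $\Pi=\Pi'\operatorname{diag}(\cdot)\Pi''$, we have for fixed $u$
$$|\nabla(w\cdot\Pi u)|^2\lesssim\sum_{\rm splittings}\sum_i(\Pi'^\top w)_i^2(\Pi''u)_i^2 .$$
Take $w=e_j$, apply (T1) and Hölder's inequality, and sum over $j$. Induction on the length of $\Pi$ gives $\sum_j\|(\Pi u)_j\|_p^2\lesssim|u|^2$ for all $p$.

The variable $w\cdot\Pi t$ is odd in the noise, hence centered. Its squared gradient obeys the same bound with $u=t$, plus $O(1)$. A second induction gives $\|w\cdot\Pi t\|_p\lesssim1$. Both $b$ and $\delta$ are sums of vectors of the form $\Pi t$. ∎

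Define $v^R$ by replacing $b_\ell$ with $\chi_R(b_\ell)$ in the formula for $\delta_\ell$. Here $\chi_R$ is a smooth odd 1-Lipschitz cutoff, equal to the identity on $[-R,R]$ and bounded by $2R$. Then $v^R$ is odd and Lipschitz in the noise. By the chain rule, its second derivative is a sum of boundedly many trilinear forms
$$(u,u',u'')\mapsto\sum_id_i\,(\Pi u)_i(\Pi'u')_i(\Pi''u'')_i,\qquad d_i,\Pi,\Pi',\Pi''\text{ bounded}.\tag{13}$$

By Lemma 6, $\mathbb E|v-v^R|^2/n$ decays faster than any power of $R$. All norms and continuity constants used to remove the cutoff grow polynomially in $R$. We can therefore remove it by letting $R\to\infty$ after $n\to\infty$. For covariances this uses
$$\|\mathbb Euw^\top\|_F^2\le\|\mathbb Eww^\top\|\;\mathbb E|u|^2.\tag{14}$$

Call a bounded matrix $\Pi$ *flat* if $\mathbb E\sum_{ij}\Pi_{ij}^4=o(n)$. Call $\theta$ *delocalized* if $w-\tau w$ is flat for every word $w$. By (T1), a Haar conjugate of bounded weights is delocalized in probability.

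**Lemma 7.** *If $\theta$ is tame and delocalized, then $\|\Sigma(\theta)-\hat\Sigma(\theta)\|_F^2=o(n)$.*

*Proof.* Work with $v^R$, evaluated on any finite family of copies of the noise with scalar correlations. A *local matrix* of layer $\ell$ has the form $D=\operatorname{diag}h(F_i)$. Here $h$ is bounded and Lipschitz, and $F_i$ lists the $i$-th coordinates of $z_\ell$ and $b_\ell$ in all copies. Call $D$ *settled* if $\|\mathbb ED-mI\|_F^2=o(n)$ for a constant $m$ that depends on $\theta$ only through the limiting traces of words. Call it *centered* if moreover $m=0$.

*Step 1: reduced words.* Let $D_1,\dots,D_p$ be centered, and let $A_0,\dots,A_{p-1}$ be flat polynomials. We claim:

- $(M_p)$: $\|\mathbb E\,D_1A_1\cdots A_{p-1}D_p\|_F^2=o(n)$;
- $(F_p)$: $A_0D_1A_1\cdots D_pA_p$ is flat for every polynomial $A_p$.

The statements $(F_0)$ and $(M_1)$ hold by definition.

For $(M_p)$, let $\Pi=A_1D_2\cdots D_p$. By (T2), the matrix $\mathrm{Cov}(D_{1,ii},\Pi_{ij})$ is a sum of averages of matrices $(\Pi'\odot S)\Pi''$. Here $\Pi=\Pi'D_a\Pi''$, and $S$ is a product of two bounded Jacobians. The prefix $\Pi'$ is flat by induction. So $\mathbb E\|\Pi'\odot S\|_F^2=o(n)$ by Cauchy–Schwarz.

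For $(F_p)$, let $\Pi$ be the whole product. Its mean is negligible by $(M_p)$. By (T1),
$$\sum_{ij}\mathbb E(\Pi_{ij}-\mathbb E\Pi_{ij})^4\lesssim\sum_{\rm splittings}\sum_{ij}\mathbb E\Big(\sum_k\Pi_{ik}'^2\Pi_{kj}''^2\Big)^2\lesssim\sum_{\rm splittings}\mathbb E\sum_{ik}\Pi_{ik}'^4=o(n).$$
This proves the claim.

Now take a product of polynomials and local matrices, from a settled class closed under multiplication. Repeatedly subtract scalar parts and merge adjacent factors. The product becomes a polynomial plus reduced words, multiplied on both sides by polynomials. By $(M_p)$, its expectation is that polynomial, up to $o(\sqrt n)$ in Frobenius norm. The coefficients depend only on limiting traces.

*Step 2: all local matrices are settled.* We proceed in the order $z_0,\dots,z_L,b_L,\dots,b_1$. Fix $\ell$. Let $\mathcal N$ consist of the maps from layer $\ell$ to itself built from polynomials and from already settled local matrices of other layers. Polynomials joining different layers are flat. So each element of $\mathcal N$ is a scalar plus an element of $\mathcal N^\circ$, the span of flat polynomials and of reduced words with flat outer factors.

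The Stein kernel of $z_\ell$ is an average of elements of $\mathcal N$. By $(F_p)$, its diagonal is asymptotically constant. By (T2), for most $i$ the copies of $z_{\ell,i}$ have the same Gaussian limit. This settles functions of $z_\ell$.

The vector $b_\ell$ depends on $z_\ell$ only through $t_\ell$. Hence
$$\nabla b_\ell=(cI+K)D\,\nabla z_\ell+K',$$
where $K\in\mathcal N^\circ$, $D=\operatorname{diag}\varphi_\ell'(z_\ell)$, and $K'$ has no local factor in layer $\ell$. The Stein kernel of $(z_\ell,\,b_\ell-ct_\ell)$ is thus made of terms $M$, $KDM$, $KDM\tilde D\tilde K^\top$ and their transposes, where $M\in\mathcal N$ and tildes refer to another copy.

Subtract the scalar parts of $D$, $\tilde D$ and $M$, and merge factors. Every resulting term either belongs to $\mathcal N$, or is an alternating product of centered local matrices and at least one element of $\mathcal N^\circ$. Terms of the second kind are flat. So the diagonal is again asymptotically constant, and (T2) settles functions of $(z_\ell,b_\ell)$.

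*Step 3: identification.* By (T2) and Steps 1 and 2, the covariance of $v^R$ is asymptotically a polynomial whose coefficients depend only on limiting traces. The same polynomial serves for $O\theta O^\top$ with $O$ Haar. After removing the cutoff, $\Sigma(\theta)$ is within $o(\sqrt n)$ of
$$\int O^\top\Sigma(O\theta O^\top)\,O\,dO,$$
which is the second moment of $(\check t,\check\delta)$.

Section B.6 couples the forward pass to the twin. When the backward pass reaches a non-linear layer $\ell$, the matrix $O_\ell$ is Haar subject to its action on $\check z_\ell$ and $\check t_\ell$. So $b_\ell$ is a linear combination of $z_\ell$ and $t_\ell$ plus a uniformly oriented orthogonal vector. The rows of $(z_\ell,t_\ell,b_\ell)$ therefore have limiting law $(Z,\varphi_\ell(Z),B)$.

Likewise, $\check\delta_\ell$ is its projection on $\check z_\ell,\check t_\ell,\check b_\ell$ plus a uniformly oriented vector. The variable $(\varphi_\ell'(Z)-\kappa_\ell)B$ is orthogonal to the independent Gaussian in $B$. So this decomposition is (3), up to $o(\sqrt n)$ in $L^2$. Linear layers agree with (3) exactly. Inequality (14) concludes the proof. ∎

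## D Replacing a minibatch by Gaussian vectors

**Lemma 8.** *Let $v$ be an odd Lipschitz function of a standard Gaussian vector of dimension $O(n)$, with second derivative of the form (13). Let $S=n^{-1}\sum v_av_a^\top$ be a sum over $O(n)$ independent copies. Define $S'$ in the same way from Gaussian vectors with the same covariance. Let $p(S)$ be a polynomial in $S$ and bounded deterministic matrices. Then, in probability:*

*(a) $\max_{ij}|p(S)_{ij}-p(S')_{ij}|\to0$;*

*(b) if $p=(W,J)$ with $W$ strictly block lower triangular, then $h_j(p(S))-h_j(p(S'))\to0$.*

*Proof.* The samples are sub-Gaussian. So all sums obtained by exchanging some of them are bounded, outside an event of exponentially small probability. This event is negligible, because everything grows polynomially in the norms. On its complement, the entries and $h_j$ are $O(n^{-1/2})$-Lipschitz in the underlying Gaussians. By (T1) it suffices to compare expectations.

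We exchange one sample $v$ for a Gaussian $v'$, conditionally on the others. Write $p=p^\circ+E$, where $p^\circ$ omits this sample. Then $E$ is a finite sum of terms
$$\pi(Q)\,(Bv)(B'v)^\top/n.$$
Here $\pi$ is a polynomial, $Q$ is a finite list of forms $v^\top B''v/n$, and all matrices are bounded.

In this proof, $U\prec a$ means that for each $\epsilon>0$ there is $c>0$ with $\mathbb P(|U|>n^\epsilon a)\le e^{-n^c}$ for large $n$. By (T1), $Q-\bar Q\prec n^{-1/2}$, and the mean $\bar Q$ is the same for $v$ and $v'$. One exchange therefore changes the mean of an entry by $O(n^{-3/2})$. This proves (a).

For (b), let $\mathbf Y=(Y,z_{<j})$. Since $H(z_{<j})$ does not depend on the weights, $nh_j=H(\mathbf Y)+\text{const}$. We must show that one exchange changes the mean of $H(\mathbf Y)$ by $o(1)$.

Let $\omega$ be the noise of the network $p^\circ$, including that of the probe, and put $x=(t,\omega)$. After rescaling $E$ by the noise levels, the likelihood ratio of $(z,Y)$ under $p$ and $p^\circ$ is
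$$\mathcal L=\exp\big(\omega\cdot Et-\tfrac12|Et|^2\big)=\Psi(s,Q).$$
Here $s$ is a finite list of forms $v^\top Bx/\sqrt n$, the list $Q$ is enlarged if necessary, and $\log\Psi$ is quadratic in $s$ with coefficients polynomial in $Q$. Given $|v|\lesssim\sqrt n$, the vector $s$ is sub-Gaussian under both networks.

Let $U$ be the centered log-density of $\mathbf Y$ under $p^\circ$. Its gradient in $\omega$ is $O(\sqrt n+|\omega|)$, so $U\prec\sqrt n$. With expectations and posterior averages taken under $p^\circ$,
$$H_p(\mathbf Y)-H_{p^\circ}(\mathbf Y)=-\mathbb E\big[\langle\mathcal L\rangle\log\langle\mathcal L\rangle\big]-\mathbb E[\mathcal LU].\tag{15}$$

*The first term.* Take finitely many posterior samples $x^a$. Each has the law of $x$ and is independent of $v$. Let $T$ be the Stein kernel of $(s(x^a))_a$, as a function of the Gaussian input of $v$. By (T1) and (13), its expected conditional variance is bounded by a finite sum of terms
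$$n^{-2}\,\mathbb E\sum_i(\Pi x^a)_i^2(\Pi'x^b)_i^2=O(1/n).$$
By (T2), the moments of $\langle\min(\mathcal L,K)\rangle$ agree for $v$ and $v'$ up to $o(1)$, for each fixed $K$. Sub-Gaussianity under $p$ gives $\mathbb E\mathcal L\log^2\mathcal L\lesssim1$, which removes the truncation. Polynomial approximation of $y\log y$ then shows that the first term of (15) changes by $o(1)$.

*The second term.* Since $U$ has size $\sqrt n$, we need a normal approximation with error $o(n^{-1/2})$. Insert a smooth cutoff $\chi(s/\log n)$; the error is smaller than any power of $n$. Put $G(s)=\chi(s/\log n)\Psi(s,\bar Q)$. Then
$$\chi\Psi=G(s)\big[1+G_1(s)\cdot(Q-\bar Q)+\varrho\big],\qquad\varrho\prec1/n,$$
where $G_1$ is quadratic.

Let $\hat G$ be $\Psi(s,\bar Q)$ restricted to the support of the cutoff. Up to powers of $\log n$, it bounds the derivatives of $G$ and $GG_1$. Also $\hat G\le e^{O(\log^2n)}$, so the exceptional events in $\prec$ are negligible. Finally, $\hat G$ has bounded mean when evaluated at $\sqrt\lambda v+\sqrt{1-\lambda}v'$, because it is then comparable to a likelihood ratio. Consequently
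$$\mathbb E\big[\hat G\,|\varrho U|\big]=O(n^{-1/2+\epsilon})\qquad\text{whenever }\varrho\prec1/n.\tag{16}$$

Fix $x$ and apply (T2) in the input of the sample. The term $GG_1\cdot(Q-\bar Q)$ produces the factor $\nabla s\cdot\nabla Q=n^{-3/2}\,x\cdot w$, where $w$ is independent of $x$ and $|w|\prec\sqrt n$. This factor is $\prec1/n$, so (16) applies, for both $v$ and $v'$.

For the term $G$, apply the comparison formula of (T2), and then the covariance formula to $G''$ and $T$. This produces $G'''$ times $\nabla s\cdot\nabla T$. By (13), the latter is a sum of averages of
$$n^{-3/2}\sum_id_i(\Pi x)_i(\Pi'x)_i(\Pi''x)_i,$$
with bounded coefficients independent of $x$. The cubic sum is odd in $\omega$, hence centered. By (T1), its $L^p$ norm is $O(p^{3/2}\sqrt n)$. So this factor is also $\prec1/n$, and (16) applies. ∎

## E Proof of Theorem 1

A sample of the twin equals $\mathsf L(\theta)\xi$. Here $\mathsf L$ is a polynomial whose coefficients are continuous functions of normalized traces of words. Thus $\hat\theta_k$ is a polynomial in $\theta_0$ and independent Wishart matrices, with coefficients of this kind. By induction it is invariant. It is tame by Wick's formula and (T1).

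We prove the following statement by induction on $k$.

> $(U_k)$ The iterate $\theta_k$ is bounded with probability tending to one. Let $\mathsf W$ be any independent family of standard Wishart matrices with converging aspect ratios, and let $p$ be any polynomial. Then each of the functionals
> $$\operatorname{tr}p,\qquad n^{-1}\sum_{ij}(p-\tau p)_{ij}^4,\qquad h_j(p)\ \text{ (when $p$ is a network with a probe)}$$
> has the same limit in probability at $(\theta_k,\mathsf W)$ as at $(\hat\theta_k,\mathsf W)$.

At $(\hat\theta_k,\mathsf W)$ these limits exist: the first by tameness, the second is zero by invariance, and the third by Theorem 2. On bounded sets, all three functionals are uniformly continuous in $n^{-1/2}\|\cdot\|_F$, by (5) for the third. The statement $(U_0)$ is trivial.

Assume $(U_k)$. Then $\theta_k$ is tame and delocalized in probability. By (2), $\theta_{k+1}$ is a polynomial in $\theta_k$ and $S=N^{-1}\sum v_av_a^\top$.

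To bound $S$ we use the following consequence of [22]. Take $N\ge2d$ i.i.d. centered isotropic vectors in $\mathbb R^d$, whose unit linear functionals have bounded fourth moments. Then, with probability at least $1-1/d$, their sample covariance has norm $O(1+\max_a|v_a|^2/N)$. By Lemma 6 this applies here, after adding independent Gaussians to make the vectors isotropic and padding the sample if needed. So $S$, and hence $\theta_{k+1}$, is bounded with probability tending to one.

If $\beta=\infty$, then $\mathbb E\|S-\Sigma(\theta_k)\|_F^2\lesssim n^2/N=o(n)$. Lemma 7 lets us replace $S$ by $\hat\Sigma(\theta_k)$.

If $\beta<\infty$, condition on $(\theta_k,\mathsf W)$ and make three replacements.

1. Replace the samples $v_a$ by $v_a^R$.
2. Replace these by Gaussian vectors with the same covariance. By Lemma 8, the three functionals change by $o(1)$.
3. Replace that covariance by $\hat\Sigma(\theta_k)$. Use Lemma 7 and the Powers–Størmer inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\mathrm{Tr}|\Sigma-\Sigma'|$ to couple the samples.

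The errors in the first and third replacements vanish as $n\to\infty$ and then $R\to\infty$.

In both cases we have reached one step of the twin started from $\theta_k$. Its coefficients have the same limits as those computed at $\hat\theta_k$, because the traces agree. Replacing them by these limits leaves a fixed polynomial in $\theta_k$ and Wishart matrices, to which $(U_k)$ applies. This proves $(U_{k+1})$.

The entropy formula follows from $(U_k)$ and Theorem 2. The normalized loss is $\frac12\operatorname{tr}(A^\top A\,\mathbb Ett^\top)$, and its limit follows from Lemma 7 and the agreement of traces. ∎
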